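\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\theoremstyle{plain}\newtheorem{thm}{Theorem}\newtheorem{lemma}{Lemma}
\theoremstyle{definition}\newtheorem{defn}{Definition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prb}{P}
\newcommand{\Sdag}{S^{\mathrm{dag}}}

\begin{document}

\title{An Iterated-Logarithm Hierarchy for\\ Maximum Computation in Chatting Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a chatting network, sensors exchange short messages before quantizing their observations for a fusion center. We ask how the size $K$ of the chatting alphabet governs the rate needed to compute the maximum of $N$ independent uniform sources. The sensors chat along a serial chain, quantize one sample at a time, and have entropy-coded uplinks. We show that at high resolution each further bit of precision costs $S_K(N)$ uplink bits, where $S_K(N)$ is the value of a threshold scheduling problem. For every fixed $K$ we find the leading term of this value as $N\to\infty$. It is $2\sqrt N$ for $K=2$, $(\ln N)^2/(2\ln\ln N)$ for $K=3$, and $\ln N\cdot L_{K-2}(N)/L_{K-1}(N)$ for $K\ge4$, where $L_k$ is the $k$-fold logarithm. If all sensors must use the same thresholds, the value is instead asymptotic to $KN^{1/K}$. The converse covers arbitrary scalar encoders. For fixed $K\ge2$, the slope of a chain with $K+1$ symbols is smaller, by an unbounded factor, than that of any acyclic network whose sensors each receive at most $K$ message combinations. The slope $(1+o(1))\ln N$ of unlimited alphabets is attained exactly when $K-\ln^*N\to\infty$.
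\end{abstract}

\begin{IEEEkeywords}
distributed source coding, finite memory, high-resolution quantization, records, sensor networks
\end{IEEEkeywords}

\section{Introduction}

A sensor that knows its observation to be irrelevant need not describe it. With entropy coding, the bits it saves can be spent on the occasions when the observation matters, and distortion then decays with a larger exponent~\cite{MGV}. Sun and Goyal~\cite{SG} showed how low-rate messages between sensors, called \emph{chatting}, can supply this knowledge. In their main example the fusion center wants the maximum of $N$ independent uniform sources. Each sensor passes its successor a $K$-level quantization of the running maximum, and a sensor whose observation lies below the reported cell has nothing to describe.

Two extremes of this network are easy to understand. Without chatting, all $N$ sensors must describe their observations. With exact knowledge of the running maximum, only the record holders must, and on average there are about $\ln N$ of them. The partitions analyzed in~\cite{SG} are common to all sensors. It is remarked there that different partitions do better, but the gain is not quantified. This paper asks how the best possible distortion exponent moves between the two extremes as the chatting alphabet grows.

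The main contribution is an answer, with the leading constant, for every fixed alphabet size. Over all scalar encoders on the chain, the least mean squared error at total uplink entropy $C$ is $2^{-2C/S_K(N)+O(\log C)}$ as $C\to\infty$. The slope $S_K(N)$ has the following leading terms as $N\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
$K$ & best common partition & optimum $S_K(N)$\\ \hline
$2$ & $2\sqrt N$ & $2\sqrt N$\\
$3$ & $3N^{1/3}$ & $(\ln N)^2/(2\ln\ln N)$\\
$4$ & $4N^{1/4}$ & $\ln N\cdot\ln\ln N/\ln\ln\ln N$\\
$K\ge4$ & $KN^{1/K}$ & $\ln N\cdot L_{K-2}(N)/L_{K-1}(N)$
\end{tabular}
\end{center}
With one bit of chatting, no design improves on a single common threshold to first order. A third symbol changes the growth from polynomial to polylogarithmic, and each further symbol adds one iteration of the logarithm.

The gain comes from reusing symbols. Let three symbols mean ``nothing is known,'' ``the old threshold has been passed,'' and ``the new threshold has been passed.'' If the new threshold is $\rho$ times harder to pass than the old one, about $\rho$ sensors transmit before it is first passed. Near sensor $n$, about $\ln n$ more transmit before it has been passed with probability $1-1/n$. The old symbol is then almost never used, so it can be reassigned to a still higher threshold. Taking $\rho$ slightly below $\ln n$ gives the entry for $K=3$. Additional symbols serve as fallbacks that permit earlier reassignment. The harder half of the result is that the waiting periods can be neither avoided nor overlapped.

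Section~\ref{sec:prelim} reviews related work and sets up the model. Section~\ref{sec:perf} reduces the coding problem to the scheduling of thresholds. Section~\ref{sec:opt} solves the scheduling problem asymptotically and, for $K\ge3$, finds the rate when network size and precision grow together at any relative speed. Section~\ref{sec:general} treats general acyclic graphs and growing alphabets.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Previous Work}

Don't-care intervals, the resulting rate amplification, and one-bit chatting were introduced into functional quantization by Misra, Goyal and Varshney~\cite{MGV}. The serial maximum network and the notion of codebook identifiability are from~\cite{SG}. Our uplink quantizers follow these two papers. What is new is the optimization of the chatting messages and the converse. Block coding with cooperating encoders is studied in~\cite{KB,ST}.

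Ren et al.~\cite{RBKWW} design scalar quantizers for extrema without intersensor links, and they observe a benefit from giving users different quantizers. Boyle et al.~\cite{BRWW} allow rounds of feedback from the fusion center. M\"acker et al.~\cite{MMM} find the maximum with $O(\log N)$ messages when a coordinator broadcasts exact values. The record count behind the $\ln N$ benchmark is classical~\cite{Renyi}.

A serial chain is a time-varying finite-state machine. In hypothesis testing, Cover~\cite{Cover} and Koplowitz~\cite{Kop} showed that a few time-varying states achieve what no time-invariant machine can~\cite{HC}. The jump from two symbols to three is of that kind, although the objective and the proofs differ. The finite-memory secretary problem~\cite{RS} limits the number of stored candidates rather than the number of states. Ladders of levels with tower growth, which we use as fallbacks, are a familiar source of $\log^*$ bounds in streaming algorithms; see, e.g.,~\cite{AW}. No result from these works is needed in our proofs.

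\subsection{Problem Model}

The sources $X_1,\ldots,X_N$ are independent and uniform on $[0,1]$. We put $U_n=1-X_n$, so that the task is to estimate $U^*=\min_nU_n$. A \emph{$K$-symbol chain code} consists of arbitrary measurable maps
\[
W_n=\psi_n(W_{n-1},U_n)\in\{1,\ldots,K\},\qquad
M_n=f_n(W_{n-1},U_n),\qquad
\widehat U=\phi(M_1^N),
\]
where $W_0$ is a constant. Here $W_n$ is the chatting message from Sensor~$n$ to Sensor~$n+1$, which the fusion center does not see. The uplink message $M_n$ takes countably many values. The \emph{cost} of the code is the entropy $H(M_1^N)$ in bits. The code has \emph{precision} $r$ if
\[
\E(U^*-\widehat U)^2\le N^{-2}4^{-r}.
\]
The variance of $U^*$ is about $N^{-2}$, so $r$ counts bits gained over the prior. Let $C_K(N,r)$ be the infimal cost at precision $r$. Chatting is limited by its alphabet and is not charged. A charge per chatting bit would add a term that does not depend on $r$.

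In the codes we construct, the quantizer cells are intervals and $W_n$ is a function of $(W_{n-1},M_n)$. They are therefore codebook identifiable in the sense of~\cite{SG}. Their cost equals $\sum_nH(M_n\,|\,W_{n-1})$, which is the total rate of separate entropy coders that adapt to the incoming chat. The converses assume none of these properties.

We write $\simeq$ when a ratio tends to $1$. The $k$-fold iterates of $\ln$ and $\exp$ are $L_k$ and $\exp_k$, both being the identity for $k=0$. Finally, $\ln^*x=\min\{k\ge0:x\le\exp_k(1)\}$.

\subsection{Threshold Schedules}

\begin{defn}
A \emph{$K$-symbol schedule} is a sequence of sets $T_1,T_2,\ldots\subset(0,1]$ with $1\in T_i$ and $|T_i|\le K$. Its states are
\[
Z_0=1,\qquad Z_i=\min\{\tau\in T_i:\tau\ge\min(Z_{i-1},U_i)\}.
\]
Write $z_i=\E Z_i$. The \emph{load} of the schedule on $N$ sensors is $\sum_{i=0}^{N-1}z_i$, and $S_K(N)$ is the infimal load.
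\end{defn}

We refer to the index $i$ as time. Since $Z_i\ge\min(U_1,\ldots,U_i)$, the interval $(Z_{n-1},1]$ is a don't-care interval for Sensor~$n$. The load is the expected number of sensors outside their don't-care intervals. The same inequality gives $z_i\ge1/(i+1)$, so $S_K(N)\ge\ln N$ for every $K$.

Suppose $\tau\in T_j$ for all $i_0<j\le i$. Then $Z_i\le\tau$ whenever one of $Z_{i_0},U_{i_0+1},\ldots,U_i$ is at most $\tau$. In particular,
\begin{equation}
\label{eq:hold}
\Prb(Z_i>\tau)\le e^{-\tau(i-i_0)}.
\end{equation}
Adding thresholds never increases a state. In lower bounds we may therefore assume that $T_i$ consists of exactly $K$ points $1=\tau_0(i)>\cdots>\tau_{K-1}(i)>0$. Then
\begin{equation}
\label{eq:basic}
z_i\ge\tau_{K-1}(i),\qquad
z_i\ge\tau_{k-1}(i)\Prb\big(Z_i>\tau_k(i)\big)\quad(1\le k<K).
\end{equation}

\section{Performance and Design of Serial Chatting}
\label{sec:perf}

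A general chatting message need not certify a bound on earlier observations, and its meaning may change with the precision. Schedules nevertheless determine the optimal exponent.

\begin{thm}
\label{thm:slope}
For fixed $N,K\ge1$, as $r\to\infty$,
\[
S_K(N)\,r-O(\log r)\le C_K(N,r)\le S_K(N)\,r+O(1).
\]
\end{thm}

We prove both bounds with explicit dependence on $N$, for use in Section~\ref{sec:joint}.

\subsection{Entropy-constrained Quantization Design}

\begin{lemma}
\label{lem:code}
Let $r\ge1$, and let $\kappa=1$ or $3r/N\le\kappa<1$. Take a $K$-symbol schedule whose thresholds other than $1$ are at most $\kappa$. If $\Sigma\ge1$ and $\Sigma\ge\sum_{i<N}\E\min(Z_i,\kappa)$, then
\[
C_K(N,r)\le\Sigma\,\big(r+\log_2(6KN)\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $W_n$ be the index of $Z_n$ in $T_n$. Put $\Delta=2^{-r}/N$ and $V_n=\min(Z_{n-1},\kappa)$. If $U_n>V_n$, Sensor~$n$ sends a blank. Otherwise it names its cell in the partition of $(0,V_n]$ into right-closed intervals cut at the multiples of $\Delta$ and the points of $T_n$. A named cell determines $Z_n$. After a blank, $Z_n$ equals $Z_{n-1}$ rounded up to $T_n$. Hence $W_n$ is a function of $(W_{n-1},M_n)$.

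There are at most $V_n/\Delta+K$ cells, and the binary entropy of $v$ is at most $v\log_2(e/v)$. Thus $H(M_n\,|\,W_{n-1})\le\E\chi(V_n)$, where $\chi(v)=v\log_2(e/\Delta+eK/v)$. This function is concave and increasing, so the cost is at most $N\chi(\Sigma/N)\le\Sigma(r+\log_2(6KN))$.

The decoder outputs the smallest midpoint of a named cell, or $\kappa$ if all messages are blank. If $U^*\le\kappa$, the sensor holding $U^*$ names a cell and the error is at most $\Delta/2$. The event $U^*>\kappa$ is empty when $\kappa=1$. Otherwise it contributes
\[
\int_\kappa^12(u-\kappa)(1-u)^N\,du\le2N^{-2}e^{-3r}\le\tfrac34N^{-2}4^{-r}
\]
to the mean squared error. The code therefore has precision $r$.
\end{IEEEproof}

\subsection{Converse for Arbitrary Encoders}

We first extract from any code a rule that declares some sensors to be \emph{speakers}. The rule \emph{misses} if the sensor holding $U^*$ is not a speaker.

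\begin{lemma}
\label{lem:speak}
Consider a code of precision $r$ in which the outgoing chat of each sensor takes at most $J$ values. Let $0\le3a\le r-2$. There are events $\mathcal A_n$ (``Sensor~$n$ speaks''), determined by $(W_{n-1},U_n)$, with miss probability at most $6Jr4^{-a}$ and
\[
H(M_1^N)\ge(r+\log_2N-3a)\sum_n\Prb(\mathcal A_n).
\]
\end{lemma}
\begin{IEEEproof}
Put $\kappa=\min(1,r/N)$, $\xi=2^{a-r}/N$ and $\lambda=2^{3a-r}/N$. Then $\lambda\le\min(1/4,\kappa)$. Call a cell $Q$ of $f_n(w,\cdot)$ \emph{fine} if $|Q|\le1/2$ and $|Q\cap[0,\kappa]|\le\lambda$, where $|\cdot|$ is Lebesgue measure. At most $1+\kappa/\lambda\le2\kappa/\lambda$ cells are not fine. Let $\mathcal A_n$ be the event that $U_n\le\kappa$ and $U_n$ lies in a fine cell of $f_n(W_{n-1},\cdot)$.

The function $\varphi(x)=x\log_2(1/x)$ is concave, increases on $[0,1/4]$, and has $\varphi(1/4)=\varphi(1/2)$. For a fine cell with $p=|Q\cap[0,\kappa]|$, this gives $\varphi(|Q|)\ge\varphi(p)\ge p\log_2(1/\lambda)$. Therefore
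\[
H(M_1^N)\ge\sum_nH(M_n\,|\,U_1^{n-1})=\sum_nH(M_n\,|\,W_{n-1})\ge\log_2(1/\lambda)\sum_n\Prb(\mathcal A_n).
\]

A miss implies one of three events. The first is $U^*>\kappa$, which has probability at most $e^{-r}\le4^{-a}$. The second is $|U^*-\widehat U|>\xi$, which has probability at most $4^{-a}$. The third is that some $U_n$ lies in a cell that is not fine and is within $\xi$ of $\widehat U$. When the other observations are fixed, $\widehat U$ is determined by $M_n$ and the outgoing chat of Sensor~$n$. It thus takes at most $2J\kappa/\lambda$ values on the cells that are not fine. The third event has probability at most $N\cdot2\xi\cdot2J\kappa/\lambda\le4Jr4^{-a}$.
\end{IEEEproof}

Next we show that a rule which rarely misses is essentially no better than a schedule. Grouping the sensors into blocks keeps the error terms independent of $N$.

\begin{lemma}
\label{lem:robust}
In a $K$-symbol chain, let events $\mathcal A_n$ determined by $(W_{n-1},U_n)$ have miss probability at most $\beta$. For every integer $1\le B\le N$ and every $0<\epsilon<1/K$,
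\[
\sum_n\Prb(\mathcal A_n)\ge S_K(B)-3B^2K\epsilon-B\beta\epsilon^{-2B}.
\]
\end{lemma}
\begin{IEEEproof}
Let $m=\lfloor N/B\rfloor$, so that $N\le2mB$. Split the first $mB$ sensors into $B$ consecutive blocks of size $m$. Put
\[
Y_b=1-\Big(1-\min_{n\text{ in block }b}U_n\Big)^m,\qquad\omega_b=W_{bm}.
\]
The $Y_b$ are independent and uniform. Also $\omega_b=\Psi_b(\omega_{b-1})$ for a random map $\Psi_b$ determined by the observations in block $b$.

Let $\alpha_b(w,w')$ be the largest $y\in[0,1]$ with $\Prb(Y_b\ge y,\ \Psi_b(w)=w')\ge\epsilon$, or $0$ if there is none. This probability is continuous in $y$, so $\Prb(Y_b>\alpha_b(w,w'),\ \Psi_b(w)=w')\le\epsilon$. Hence the event
\[
\mathcal G=\{Y_b\le\alpha_b(\omega_{b-1},\omega_b)\text{ for all }b\le B\}
\]
has probability at least $1-BK\epsilon$. Let $\theta_0$ equal $1$ at $W_0$ and $0$ elsewhere, and define
\[
\theta_b(w')=\max_w\min\{\theta_{b-1}(w),\alpha_b(w,w')\}.
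\]
By induction and independence of the blocks,
\begin{equation}
\label{eq:past}
\Prb\big(\omega_b=w,\ Y_1,\ldots,Y_b\ge\theta_b(w)\big)\ge\epsilon^b
\qquad\text{whenever }\theta_b(w)>0.
\end{equation}

For each $w$, some $w'$ has $\alpha_b(w,w')\ge1-K\epsilon$, by the pigeonhole principle. Thus $\max_w\theta_b(w)\ge1-K\epsilon$ for all $b$. The ranges of the maps $\tilde\theta_b=\min(1,\theta_b+K\epsilon)$ therefore form a $K$-symbol schedule. Run it on $Y_1,Y_2,\ldots$. On $\mathcal G$ we have $\tilde\theta_b(\omega_b)\ge\min\{\tilde\theta_{b-1}(\omega_{b-1}),Y_b\}$, so its states satisfy $Z_b\le\tilde\theta_b(\omega_b)$. It follows that
\begin{equation}
\label{eq:dominate}
S_K(B)\le\sum_{b=1}^B\E\theta_{b-1}(\omega_{b-1})+BK\epsilon+B^2K\epsilon.
\end{equation}

Let $e_b(w)$ be the probability that block $b$, started from $w$, has no speaker and satisfies $Y_b<\min\{\theta_{b-1}(w),1-\epsilon\}$. Suppose $e_b(w)>0$. Combine this event with the event in~\eqref{eq:past} for $b-1$, and with the event that $U_n\ge1-\epsilon^{1/m}$ for all $n>bm$. The last has probability at least $\epsilon^{2B-b}$. The three events are independent, and together they force a miss. Hence $e_b(w)\le\beta\epsilon^{-2B}$.

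Block $b$ thus contains a speaker with probability at least $\E\theta_{b-1}(\omega_{b-1})-\epsilon-\beta\epsilon^{-2B}$. Sum over $b$ and use~\eqref{eq:dominate}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:slope}]
The upper bound is Lemma~\ref{lem:code} with $\kappa=1$. For the lower bound, use Lemmas~\ref{lem:speak} and~\ref{lem:robust} with $J=K$, $a=5B\log_2r$ and $\epsilon=r^{-3}$. Whenever $B\le N$, $r\ge K+1$ and $15B\log_2r\le r-2$, they give
\begin{equation}
\label{eq:converse}
C_K(N,r)\ge\big(r+\log_2N-15B\log_2r\big)\big(S_K(B)-9K/r\big).
\end{equation}
Take $B=N$.
\end{IEEEproof}

\section{Optimizing the Chatting Messages}
\label{sec:opt}

For large $x$, define
\[
F_3(x)=\frac{(\ln x)^2}{2\ln\ln x},\qquad
F_K(x)=\ln x\cdot\frac{L_{K-2}(x)}{L_{K-1}(x)}\quad(K\ge4).
\]
Clearly $S_1(N)=N$. The main result covers all other fixed alphabets.

\begin{thm}
\label{thm:main}
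For all $N\ge1$,
\[
2\sqrt N-\ln N-2\le S_2(N)\le2\sqrt N.
\]
For every fixed $K\ge3$, $S_K(N)\simeq F_K(N)$ as $N\to\infty$.
\end{thm}

The proof occupies Sections~\ref{sec:common}--\ref{sec:lower}. Two properties of $F_K$ are used throughout. First, $F_K(x)\simeq F_K(y)$ whenever $\ln x\simeq\ln y\to\infty$. Second, differentiation gives $xF_K'(x)\simeq t/\ln t$, where $t=L_{K-2}(x)$. Hence, for fixed $A$ and $x\to\infty$,
\begin{equation}
\label{eq:increment}
F_K(\rho x)-F_K(x)\simeq t\,\frac{\ln\rho}{\ln t}
\qquad\text{uniformly in }1<\rho\le t^A.
\end{equation}

\subsection{Common Partitions}
\label{sec:common}

The chatting rules analyzed in~\cite{SG} are constant schedules. The uniform partition has load at least $N/K$, and the best constant schedule still has polynomial load.

\begin{lemma}
\label{lem:common}
For fixed $K\ge2$, the infimal load of a constant schedule is at most $KN^{1/K}$ and is asymptotic to $KN^{1/K}$.
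\end{lemma}
\begin{IEEEproof}
Here $Z_i$ is the running minimum rounded up, so the load equals
\[
N\tau_{K-1}+\sum_{k=1}^{K-1}\Big(\frac{\tau_{k-1}}{\tau_k}-1\Big)\big(1-(1-\tau_k)^N\big).
\]
The choice $\tau_k=N^{-k/K}$ gives the upper bound.

For the lower bound, let $u=(\ln N)/N$ and let $p$ be the largest index with $\tau_p\ge u$. Then $(1-\tau_k)^N\le1/N$ for $k\le p$. If $p=K-1$, the arithmetic--geometric mean inequality bounds the load below by $(1-1/N)(KN^{1/K}-K)$. If $p<K-1$, use $\E\min(Z_i,\tau_p)\ge\tau_p(1-u)^i$. The load is then at least
\[
\Big(1-\frac1N\Big)\Big(\sum_{k=1}^p\frac{\tau_{k-1}}{\tau_k}+\frac{\tau_p}{u}-K\Big)
\ge\Big(1-\frac1N\Big)\big(u^{-1/(K-1)}-K\big),
\]
which is of larger order than $N^{1/K}$.
\end{IEEEproof}

\subsection{Binary Chatting}

Lower bounds for general schedules rest on following a threshold backward in time.

\begin{defn}
For $i\ge1$ and $0\le q<1$, the \emph{trace} of $(i,q)$ is the sequence $q_1\le\cdots\le q_i\le q_{i+1}=q$ in which $q_j$ is the largest element of $T_j\cup\{0\}$ not exceeding $q_{j+1}$.
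\end{defn}

\begin{lemma}
\label{lem:trace}
For $1\le j\le i$, $\Prb(Z_j>q_{j+1})=\Prb(Z_j>q_j)=\prod_{l=1}^j(1-q_l)$.
\end{lemma}
\begin{IEEEproof}
The first equality holds because $Z_j\in T_j$. Almost surely, $Z_j>q_j$ if and only if both $Z_{j-1}>q_j$ and $U_j>q_j$. Induct on $j$, starting from $Z_0=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main} for $K=2$]
The upper bound is in Lemma~\ref{lem:common}. For the lower bound, let $q=z_i$ be the smallest of $z_0,\ldots,z_{N-1}$. Then $q\ge1/N$. If $q=1$ the load is $N$, so assume $q<1$.

By~\eqref{eq:basic}, $\tau_1(i)\le q$ and $\Prb(Z_i=1)\le q$. The trace of $(i,q)$ is zero up to some time $j_0\ge0$ and equals $\tau_1(j)\le q$ for $j_0<j\le i$. Lemma~\ref{lem:trace} gives
\[
z_{j_0+l}\ge\Prb(Z_{j_0+l}=1)\ge(1-q)^l\qquad(1\le l\le i-j_0).
\]
In particular $(1-q)^{i-j_0}\le q$. Let $n_0$ be the largest integer with $(1-q)^{n_0}\ge q$. Then $n_0\le i-j_0$ and $n_0q\le\ln N$. The load is at least
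\[
\sum_{l=1}^{n_0}(1-q)^l+(N-n_0)q\ge\frac1q-2+Nq-\ln N\ge2\sqrt N-\ln N-2.
\]
\end{IEEEproof}

\subsection{Reusing Symbols}

The next schedule keeps $K-2$ reliable thresholds below $1$ and uses the spare symbol to replace them one at a time. The case $m=1$ proves $S_K(N)\le(1+o(1))F_K(N)$.

\begin{lemma}
\label{lem:reuse}
Fix $K\ge3$. For each integer $m\ge1$ there is a $K$-symbol schedule whose thresholds other than $1$ are at most $1/m$ and for which
\[
\sum_{i<mB}\E\min(Z_i,1/m)\le(1+o(1))F_K(B)
\]
as $B\to\infty$, uniformly in $m$.
\end{lemma}
\begin{IEEEproof}
Take a large integer $\nu_0$. Set $t_p=L_{K-2}(\nu_p)$ and $\nu_{p+1}=\nu_p\lceil t_p/\ln t_p\rceil$, and define
\[
\sigma_{p,k}=\frac{L_k(\nu_p)}{m\nu_p}\quad(0\le k\le K-3),\qquad
\sigma_{p,K-2}=\frac1{m\nu_p}.
\]
These numbers are at most $\sigma_{p,0}=1/m$ and are nonincreasing in $p$.

Time is divided into rounds $p=0,1,\ldots$, each with stages $k=1,\ldots,K-2$. Stage $(p,k)$ lasts $m\nu_p$ steps if $k<K-2$, and $\lceil m\nu_pt_p\rceil$ steps if $k=K-2$. It uses the set
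\[
\{1\}\cup\{\sigma_{p,j}:1\le j\le k\}\cup\{\sigma_{p-1,j}:k\le j\le K-2\},
\]
with the last part omitted when $p=0$. This set has at most $K$ elements. The length of the stage times $\sigma_{p,k}$ is at least $L_k(\nu_p)$. By~\eqref{eq:hold},
\begin{equation}
\label{eq:mature}
\Prb(Z_i>\sigma_{p,k})\le1/L_{k-1}(\nu_p)
\end{equation}
from the end of stage $(p,k)$ through the end of stage $(p+1,k)$.

Consider a stage $(p,k)$ with $p\ge1$. Let $Z^-$ be the last state of the preceding stage, rounded up to the current set. Write $\sigma_j=\sigma_{p,j}$ for $j<k$ and $\sigma_j=\sigma_{p-1,j}$ for $j\ge k$. Considering the first $j\ge1$, if any, with $Z^->\sigma_j$ shows that
\[
\min(Z^-,1/m)\le\sigma_{K-2}+\sum_{j=1}^{K-2}\sigma_{j-1}\mathbf 1\{Z^->\sigma_j\}.
\]
If $\sigma_j$ comes from round $p'\in\{p-1,p\}$, then $\sigma_{j-1}\le\sigma_{p',j-1}$. By~\eqref{eq:mature}, every term on the right has mean at most $1/(m\nu_{p-1})$. Hence $\E\min(Z^-,1/m)\le K/(m\nu_{p-1})$.

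The state is at most $Z^-$ throughout the stage. Each of the first $K-3$ stages of the round therefore contributes at most $K\nu_p/\nu_{p-1}$ to the sum. At step $l$ of the last stage, the state is at most $\sigma=\sigma_{p,K-2}$ unless all $l$ new observations exceed $\sigma$. That stage contributes at most
\begin{equation}
\label{eq:stage}
\sigma\cdot(\text{its length})+\E\min(Z^-,1/m)\sum_{l\ge1}(1-\sigma)^l,
\end{equation}
which is at most $t_p+1+K\nu_p/\nu_{p-1}$. In total, round $p$ contributes at most
\[
t_p+1+K^2\lceil t_{p-1}/\ln t_{p-1}\rceil\simeq t_{p-1}\simeq F_K(\nu_p)-F_K(\nu_{p-1}),
\]
where the last step uses~\eqref{eq:increment}.

Time $0$ and round $0$ comprise $O(m)$ steps and contribute $O(1)$. The rounds up to the first $p$ with $\nu_p\ge B$ cover all times below $mB$. For this $p$ we have $F_K(\nu_p)\simeq F_K(B)$, and the sum telescopes.
\end{IEEEproof}

The gain appears well before the asymptotic formula is accurate. Take $K=3$ and $N=10^6$. For $p=1,\ldots,5$, use the set $\{1,10^{1-p},10^{-p}\}$ for $\lceil10^p(p+1)\ln10\rceil$ steps. By~\eqref{eq:hold} and~\eqref{eq:stage}, stage $p$ contributes at most $(p+1)\ln10+10^{-p}+11$. Hence $S_3(10^6)<103$. In comparison, $S_2(10^6)>1984$, and the uniform ternary partition has load above $333\,333$.

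\subsection{Limits on Reuse}
\label{sec:lower}

We begin with a constraint on the thresholds in use at a single time.

\begin{lemma}
\label{lem:static}
Let $i\ge1$, and let $Z\ge\min(U_1,\ldots,U_i)$ take values in $1=\tau_0>\cdots>\tau_{K-1}>0$. Put $v_k=i\tau_k$ and let $h\ge\max(1,i\E Z)$. Then $v_{K-1}\le h$ and
\begin{equation}
\label{eq:static}
v_{k-1}\le he^{2v_k}\qquad(1\le k<K).
\end{equation}
Moreover, $v_k\le h$ implies $i\le\exp_k(4h)$.
\end{lemma}
\begin{IEEEproof}
The first claim follows from $Z\ge\tau_{K-1}$. If $\tau_k\le1/2$, then $h\ge v_{k-1}(1-\tau_k)^i\ge v_{k-1}e^{-2v_k}$. If $\tau_k>1/2$, then $v_{k-1}\le i\le e^{2v_k}$. This proves~\eqref{eq:static}. Finally, if $y\ge4h$ and $4v_j\le y$, then $4v_{j-1}\le ye^{y/2}\le e^y$. Iterate this from $j=k$, $y=4h$ down to $v_0=i$.
\end{IEEEproof}

For fixed $K$, this gives a load of order at least $\ln N\cdot L_{K-1}(N)$, which is smaller than $F_K(N)$. The missing factor is the price of changing thresholds. In a cheap schedule, all thresholds except the smallest are almost always very reliable. A new threshold must therefore acquire its reliability while it is the smallest, and during that period the gain in reliability is paid for in load. The next lemma makes this precise.

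\begin{lemma}
\label{lem:window}
Fix integers $K\ge3$ and $A\ge4$. For all sufficiently large $x$, with $t=L_{K-2}(x)$, every $K$-symbol schedule satisfies
\[
\sum_{x\le i<xt^A}z_i\ge(A-3)\big(t-(A+4)\ln t\big).
\]
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:window}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main} for $K\ge3$]
Only the lower bound remains. By~\eqref{eq:increment}, the bound in Lemma~\ref{lem:window} is asymptotic to $(1-3/A)\big(F_K(xt^A)-F_K(x)\big)$. Sum it over consecutive windows below $N$, starting from a large constant. The last, incomplete window accounts for an increment of $F_K$ that is $O(L_{K-2}(N))=o(F_K(N))$. Thus $\liminf S_K(N)/F_K(N)\ge1-3/A$. Let $A\to\infty$.
\end{IEEEproof}

\subsection{Joint Growth of Network Size and Precision}
\label{sec:joint}

Theorem~\ref{thm:slope} sends $r$ to infinity with $N$ fixed. The hierarchy does not depend on this order of limits. When $N$ exceeds $r$, the precision takes over the role of the network size.

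\begin{thm}
\label{thm:joint}
Fix $K\ge3$. As $\min(N,r)\to\infty$,
\[
C_K(N,r)\simeq(r+\log_2N)\,F_K\big(\min(N,r)\big).
\]
\end{thm}
\begin{IEEEproof}
For the upper bound, let $m=\max(1,\lfloor N/(3r)\rfloor)$ and $B=\lceil N/m\rceil$. Then $\min(N,r)\le B\le7\min(N,r)$. Apply Lemma~\ref{lem:code} with $\kappa=1/m$ to the schedule of Lemma~\ref{lem:reuse}.

For the lower bound, apply~\eqref{eq:converse} with $B=\min(N,\lfloor r/(\log_2r)^2\rfloor)$. Then $B\log_2r=o(r)$ and $\ln B\simeq\ln\min(N,r)$. Theorem~\ref{thm:main} gives $S_K(B)\simeq F_K(\min(N,r))$.
\end{IEEEproof}

\section{General Graphs and Growing Alphabets}
\label{sec:general}

\subsection{Acyclic Chatting Graphs}

Now let the chatting graph be any directed acyclic graph, with sensors numbered in topological order. Require that the product of the alphabet sizes of the links entering each sensor be at most $K$, so that each sensor chooses among at most $K$ codebooks. Let $W_{n-1}$ denote the tuple that Sensor~$n$ receives. All its outgoing messages are functions of $(W_{n-1},U_n)$. Let $C^{\mathrm{dag}}_K(N,r)$ be the infimal cost at precision $r$ over all such graphs and codes, and put
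\[
\Sdag_K(N)=\liminf_{r\to\infty}C^{\mathrm{dag}}_K(N,r)/r.
\]
Let $\zeta_K(i)$ be the infimal mean of $\min(1,U_1,\ldots,U_i)$ rounded up to a set of at most $K$ points of $(0,1]$ that contains $1$.

\begin{lemma}
\label{lem:dag}
For all $N$ and $K$, $\sum_{i=0}^{N-1}\zeta_K(i)\le\Sdag_K(N)\le S_K(N)$.
\end{lemma}
\begin{IEEEproof}
The chain is an admissible graph, which gives the second inequality. The proof of Lemma~\ref{lem:speak} applies unchanged to these networks with $J=K^N$. With $a=\log_2r$, the miss probability is at most $\beta=6J/r$.

Fix $n$ and $0<\epsilon<1/K$. Let $Y=\min(1,U_1,\ldots,U_{n-1})$. Let $\theta(w)$ be the largest $y\in[0,1]$ with $\Prb(Y\ge y,\ W_{n-1}=w)\ge\epsilon$, or $0$ if there is none. Then $\Prb(Y>\theta(W_{n-1}))\le K\epsilon$. With $\gamma=(K\epsilon)^{1/N}$ we have $\Prb(Y\ge1-\gamma)\ge K\epsilon$, so some $\theta(w)$ is at least $1-\gamma$. Rounding $Y$ up to the points $\min(1,\theta(w)+\gamma)$ gives
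\[
\zeta_K(n-1)\le\E\theta(W_{n-1})+\gamma+K\epsilon.
\]
Let $e(w)$ be the measure of the observations below $\min(\theta(w),1-\epsilon)$ at which Sensor~$n$ does not speak on receiving $w$. Such an observation causes a miss if $W_{n-1}=w$, $Y\ge\theta(w)$, and all later observations are at least $1-\epsilon$. Hence $e(w)\le\beta\epsilon^{-N}$, and
\[
\Prb(\mathcal A_n)\ge\zeta_K(n-1)-\gamma-(K+1)\epsilon-\beta\epsilon^{-N}.
\]
Insert this in Lemma~\ref{lem:speak}, let $r\to\infty$, and then let $\epsilon\to0$.
\end{IEEEproof}

In large networks, one extra symbol is thus worth more than a free choice of graph.

\begin{thm}
\label{thm:dag}
For fixed $K\ge2$, $S_{K+1}(N)/\Sdag_K(N)\to0$ as $N\to\infty$.
\end{thm}
\begin{IEEEproof}
Lemma~\ref{lem:static} with $k=K-1$ gives $i\zeta_K(i)\ge L_{K-1}(i)/4$ for large $i$. Summing over $\sqrt N\le i<N$ in Lemma~\ref{lem:dag} shows that $\Sdag_K(N)$ is at least a constant times $\ln N\cdot L_{K-1}(N)$. By Theorem~\ref{thm:main}, the ratio is $O(1/L_K(N))$.
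\end{IEEEproof}

\subsection{Reaching the Record Bound}

Since $\zeta_K(i)\ge1/(i+1)$, no acyclic network with finite alphabets has slope below $\ln N$. The alphabet size needed to approach this bound grows very slowly, and the chain needs no more symbols than the best graph.

\begin{thm}
\label{thm:logstar}
Let $K=K(N)$ and $N\to\infty$.
\begin{enumerate}
\item $S_K(N)=O(\ln N)$ if and only if $K-\ln^*N$ is bounded below.
\item $S_K(N)\simeq\ln N$ if and only if $K-\ln^*N\to\infty$.
\end{enumerate}
Both statements also hold with $\Sdag_K$ in place of $S_K$.
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix~\ref{app:logstar}.
\end{IEEEproof}

\section{Conclusions}

For the maximum of independent uniform sources, optimal serial chatting with entropy-coded uplinks reduces at high resolution to a scheduling problem, and we have found the leading term of its value for every fixed alphabet. Letting the partition vary along the chain gains nothing to first order with two symbols. With three or more, it replaces polynomial growth by polylogarithmic growth. Interval quantizers and identifiable codebooks suffice to attain the optimal slope.

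The results concern uplink entropy and say nothing about fixed-rate uplinks. The formulas for $K\ge4$ converge too slowly to serve as numerical estimates, so an efficient exact computation of $S_K(N)$ would be useful. Other order statistics are also open. There a message must certify a count as well as a threshold.

\appendices

\section{Load in a Single Window}
\label{app:window}

We prove Lemma~\ref{lem:window}. Throughout, $x$ and hence $t$ are large in terms of $A$ and $K$. Let $I$ be the set of integers in $[x,xt^A)$. We may assume that
\begin{equation}
\label{eq:budget}
\sum_{i\in I}z_i\le At,
\end{equation}
since otherwise there is nothing to prove. Call a time $i$ \emph{good} if $i\in I$ and $z_i\le t^2/x$. By~\eqref{eq:budget}, at most $x+Ax/t\le2x$ positive integers below $xt^A$ are not good. Put $s=t-(A+3)\ln t$, and call a pair $(i,q)$ \emph{reliable} if $\Prb(Z_i>q)\le e^{-s}$.

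\emph{Step 1: At a good time $i$, the pair $(i,\tau_{K-2}(i))$ is reliable.}
Apply Lemma~\ref{lem:static} to $Z_i$ with $h=t^{A+2}$. We claim that $v_k\ge L_k(x)/3$ for $0\le k\le K-3$. This holds for $k=0$ because $v_0=i\ge x$. For $1\le k\le K-3$, induction and~\eqref{eq:static} give
\[
v_k\ge\tfrac12\big(L_k(x)-\ln(3h)\big)\ge L_k(x)/3,
\]
since $L_k(x)\ge e^t$. In particular $v_{K-3}\ge e^t/3$. By~\eqref{eq:basic},
\[
\Prb\big(Z_i>\tau_{K-2}(i)\big)\le h/v_{K-3}\le3t^{A+2}e^{-t}\le e^{-s}.
\]

\emph{Step 2: One step backward.}
Let $i\in I$ and $0<q\le1/(xt)$, and suppose that $\Prb(Z_i>q)<1/e$. We show the following.
\begin{itemize}
\item[(a)] There is a reliable pair $(i',q')$ with $i'\in I$, $i'<i$ and $0<q'\le11Atq$.
\item[(b)] If $(i,q)$ is itself reliable, then also $\sum_{i'<j\le i}z_j\ge s-3$.
\end{itemize}

Let $(q_j)$ be the trace of $(i,q)$, and put $\mu_j=-\sum_{l\le j}\ln(1-q_l)$ for $0\le j\le i$. By Lemma~\ref{lem:trace}, $\Prb(Z_j>q_j)=e^{-\mu_j}$ and $\mu_i>1$. Each increment $\mu_j-\mu_{j-1}$ is at most $2q$. The increments at times that are not good total at most $4xq\le4/t$.

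Call $j\le i$ \emph{active} if $j$ is good, $q_j>0$ and $\mu_j<s$. For an active $j$, the pair $(j,q_j)$ is not reliable. Step~1 then forces $q_j<\tau_{K-2}(j)$, that is, $q_j=\tau_{K-1}(j)$. Hence~\eqref{eq:basic} gives
\begin{equation}
\label{eq:active}
z_j\ge q_j,\qquad z_j\ge\tau_{K-2}(j)\,e^{-\mu_j}.
\end{equation}

The increments at active times with $\mu_j\le1$ total at least $1-2q-4/t\ge1/2$. There are thus at least $1/(4q)$ such times. By~\eqref{eq:budget}, one of them, say $i'$, has $z_{i'}\le4Atq$. Put $q'=\tau_{K-2}(i')$. By~\eqref{eq:active}, $q'\le4eAtq\le11Atq$. By Step~1, $(i',q')$ is reliable. This proves~(a).

If $(i,q)$ is reliable, then $\mu_i\ge s$. The increments at active times with $\mu_j>1$ then total at least $s-1-2q-4/t\ge s-2$. All these times lie in $(i',i]$. At each of them, $z_j\ge q_j\ge(1-q)(\mu_j-\mu_{j-1})$. Their total load is at least $(1-q)(s-2)\ge s-3$, which proves~(b).

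\emph{Step 3: Iteration.}
Since $|I|\ge xt^A/2$, some $i\in I$ has $z_i\le2At^{1-A}/x$. This time is good, and $\tau_{K-1}(i)\le z_i\le1/(xt)$. If $\Prb(Z_i>\tau_{K-1}(i))\ge1/e$, then $\tau_{K-2}(i)\le ez_i$ by~\eqref{eq:basic}, and $(i,\tau_{K-2}(i))$ is reliable. Otherwise apply~(a) to $(i,\tau_{K-1}(i))$. In both cases we obtain a reliable pair $(i_0,p_0)$ with $i_0\in I$ and $0<p_0\le22A^2t^{2-A}/x$.

Apply Step~2 repeatedly to obtain reliable pairs $(i_k,p_k)$ with decreasing times in $I$ and
\[
p_k\le22A^2(11A)^k\,t^{k+2-A}/x.
\]
For $k\le A-4$ the right side is at most $1/(xt)$, so the step can be applied $A-3$ times. The intervals $(i_{k+1},i_k]$ for $0\le k\le A-4$ are disjoint, and their integer points lie in $I$. By~(b), each carries load at least $s-3\ge t-(A+4)\ln t$. This proves the lemma.

\section{Schedules with About $\ln^*N$ Symbols}
\label{app:logstar}

We prove Theorem~\ref{thm:logstar}. Put $d=K-\ln^*N$. By Lemma~\ref{lem:dag}, it suffices to prove the lower bounds for $\sum_i\zeta_K(i)$ and the upper bounds for $S_K(N)$.

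\emph{Necessity.}
Let $\sqrt N\le i<N$, so that $\ln^*i\ge\ln^*N-1$. Let $Z$ be $Y=\min(U_1,\ldots,U_i)$ rounded up to a set of $K$ thresholds. With $h=\max(1,i\E Z)$, Lemma~\ref{lem:static} gives $\ln^*i\le K-1+\ln^*(4h)$. Thus $\ln^*(4h)\ge-d$. If $d\to-\infty$ along a subsequence, then $i\zeta_K(i)\to\infty$ uniformly in this range of $i$. The sum is then not $O(\ln N)$.

Next suppose that $d\le d_0$ along a subsequence, where $d_0\ge0$ is an integer, and put $D=d_0+4$. We claim that for large $N$,
\begin{equation}
\label{eq:excess}
\E Z\ge\frac1{i+1}+\frac{e^{-4}}{D^2i}.
\end{equation}
This is clear if $i\E Z>2$. Otherwise take $h=2$ in Lemma~\ref{lem:static}. Every $k$ with $\tau_k\le2/i$ satisfies $k\ge\ln^*i-\ln^*8\ge\ln^*N-3$. So at most $D-1$ thresholds lie in $(0,2/i]$, and some open subinterval of length $2/(Di)$ contains none. The density of $Y$ on $(0,2/i)$ is at least $e^{-4}i$. With probability at least $e^{-4}/D$, therefore, $Y$ falls in the left half of that subinterval, and then $Z-Y\ge1/(Di)$. This proves~\eqref{eq:excess}. Using $\zeta_K(i)\ge1/(i+1)$ for the remaining $i$, we obtain
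\[
\sum_{i<N}\zeta_K(i)\ge\big(1+\tfrac12e^{-4}D^{-2}-o(1)\big)\ln N.
\]

\emph{Sufficiency in statement 1.}
Fix $0<\delta<1$. Let $g_{j+1}=\exp(\sqrt{g_j})$, with $g_0$ so large that
\[
\sum_{j\ge0}g_j^{-1/3}\le\tfrac12,\qquad
\sum_{j\ge0}2g_{j+1}\exp\big(-g_j^{2/3}/2\big)\le\delta.
\]
For large $g_0$, the numbers $y_j=\sqrt{g_j}/4$ satisfy $y_{j+1}=e^{2y_j}/4\ge e^{y_j}$. Hence $g_j\ge\exp_j(y_0)$. For large $N$, at most $\ln^*N+2-\ln^*y_0$ indices have $g_j<2N$.

We maintain a list of thresholds that initially contains only $1$. During the period $2^p\le i<2^{p+1}$, handle the indices $j$ with $g_j<2^{p+1}$ one after another. For each, insert $g_j2^{-p-1}$, wait $\lceil2^pg_j^{-1/3}\rceil$ steps, and then delete the previous entry $g_j2^{-p}$ of index $j$, if there is one. The waits total at most $2^{p+1}\sum_jg_j^{-1/3}\le2^p$, so they fit in the period. Before time $N$, the list has at most $\ln^*N+4-\ln^*y_0$ entries.

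Consider a time $i$ in period $p$ and any index $j$. Either $g_j2^{-p}\ge1$, or the list has an entry of index $j$ that is at most $g_j2^{-p}$ and has completed its wait. By~\eqref{eq:hold}, $\Prb(iZ_i>2g_j)\le\exp(-g_j^{2/3}/2)$. Therefore
\begin{equation}
\label{eq:tail}
\int_{2g_0}^\infty\Prb(iZ_i>v)\,dv\le\delta,
\end{equation}
and $iz_i\le2g_0+\delta$. If $d$ is bounded below, a large enough constant $g_0$ makes this a $K$-symbol schedule for all large $N$. Its load is $O(\ln N)$.

\emph{Sufficiency in statement 2.}
To the preceding schedule, add at time $i$ every point $q=(1+\delta)^{-l}$, $l=0,1,\ldots$, with $\delta\le iq\le2g_0$. The number of added points is bounded in terms of $\delta$ and $g_0$. If $d\to\infty$, the result is a $K$-symbol schedule for large $N$, and~\eqref{eq:tail} remains valid.

Let $\delta(1+\delta)\le v\le2g_0$ and $v<i$. Some added point satisfies $v/(1+\delta)\le iq\le v$, and it has been present at all times in $[\delta/q,i]$. By~\eqref{eq:hold},
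\[
\Prb(iZ_i>v)\le\exp\big(\delta-v/(1+\delta)\big).
\]
This bound is trivial for the other $v\in[0,2g_0]$. Integrating and adding~\eqref{eq:tail} gives $iz_i\le(1+\delta)e^\delta+\delta$. Sum over $i$ and let $\delta\to0$.

\end{document}
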